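\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\hL}{\widehat{\mathbf{L}}}
\newcommand{\hS}{\widehat{\mathbf{S}}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}
\title{Sharp spectral bounds and shifted Stein-based preconditioners for weak-constraint 4D-Var}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear systems of weak-constraint 4D-Var involve $N$ linearised model operators $M_i$. Stein-based preconditioners replace all of them by one matrix $\hM$. Palitta and Tabeart proved an upper bound, growing with $N$, on the eigenvalues of the resulting unweighted model term. We determine the exact range of these eigenvalues in terms of the norms of $\hM$, $M_i$ and $\hM-M_i$. We then shift the preconditioner by a multiple of a matrix that bounds the squared mismatch. If the model error covariance is constant in time, the complete preconditioned Hessian has condition number at most $(1+2\gamma)^2$, where $\gamma$ measures the mismatch against the analysis error covariance. This holds for every $\hM$, and $\gamma$ is bounded independently of $N$ for uniformly detectable problems with bounded data. After one Riccati equation is solved, the preconditioner is applied exactly by four Stein solves. In the worst case over long windows, no time-invariant preconditioner improves on $(1+2\gamma)^2$. Moreover, the convergence factor $\gamma/(1+\gamma)$ per parallel model sweep is worst-case optimal among all algorithms, including randomized ones, that access the $M_i$'s through a number of matrix-vector products that is fixed as the state dimension grows.
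\end{abstract}

\begin{keyword}
4D-Var \sep data assimilation \sep preconditioning \sep Stein equations \sep Riccati equations
\end{keyword}
\end{frontmatter}

\section{Introduction}
Weak-constraint four-dimensional variational assimilation (4D-Var) estimates the states $x_0,\ldots,x_N\in\mathbb{R}^s$ of a dynamical system from a background state, observations, and a forecast model that is allowed to be wrong. Each Gauss--Newton step for this problem requires the solution of a large linear system, either symmetric positive definite (SPD) or of saddle point type. A product with the coefficient matrix is parallel in time, since the linearised models $M_1,\ldots,M_N$ act on separate blocks. The natural preconditioners, however, invert a block bidiagonal matrix $\bL$ containing the $M_i$'s, and this inversion is sequential; see, e.g., \cite{FG,fdvar}.

Several approximations $\hL\approx\bL$ have therefore been studied. Gratton, G\"urol, Simon and Toint \cite{GGST} bound the spectrum of the preconditioned model term. Their estimate involves the condition number of the covariance matrices, and it separates the spectrum from zero only if $\|\bL\hL^{-1}-I\|$ is small. Tabeart and Pearson \cite{TP} drop some of the $M_i$'s and obtain an upper bound for contractive models. Palitta and Tabeart \cite{PT} replace every $M_i$ by one matrix $\hM$, so that inverting $\hL$ amounts to solving a Stein matrix equation. Their guarantee for this construction \cite[Proposition~2]{PT} is an upper bound on the eigenvalues of $\hL^{-T}\bL^T\bL\hL^{-1}$. It diverges with $N$ even for strict contractions, and it covers neither the smallest eigenvalue, nor the covariances, nor the observations. Large outlying eigenvalues are still reported as a difficulty with approximate model terms \cite{fdvar}.

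In this paper we improve that guarantee in three steps. Theorem~\ref{th:range} replaces it by the exact range of the eigenvalues. This range can be exponentially wide, so a better result requires a different operator. Theorem~\ref{th:main} shows that a shifted Stein-based preconditioner gives the complete Hessian a condition number of at most $(1+2\gamma)^2$, for any $\hM$ and a constant model error covariance. Here $\gamma$ is the mismatch parameter defined in \eqref{eq:gamma}. Theorem~\ref{th:lower} gives matching worst-case lower bounds for long windows. One concerns time-invariant preconditioners. The other concerns arbitrary matrix-free algorithms in large state dimension.

Shifting a preconditioner is an old idea; see \cite{EVO} for Helmholtz problems and \cite{ANT} for least squares. The closest analysis we know is that of statistical preconditioning \cite{SSZ,ZX}, where an approximate Hessian is shifted by the norm of its error. In our setting that error is generally of first order in $\hM-M_i$. We use a shift of second order, which the least-squares structure permits. Our lower bound for algorithms follows the oracle tradition of \cite{NY} and uses the familiar device of hiding a problem behind a random rotation. Related lower bounds are known for similar Hessians \cite{AS} and for sequential matrix-vector products \cite{Sim,DEM}. Ours counts parallel sweeps, gives the algorithm the Stein approximation for free, and is sharp up to a factor of two in the error.

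The paper is organized as follows. Section~\ref{sec:form} sets up the linear systems and recalls the bound of \cite{PT}, which is made exact in section~\ref{sec:range}. The shifted operator, its inversion and its convergence properties are the subject of section~\ref{sec:new}. Section~\ref{sec:lower} contains the lower bounds, section~\ref{sec:ex} two analytical examples, and section~\ref{sec:concl} our conclusions. The longer proofs are collected in Appendix~A.

Bold capitals denote matrices acting on the whole window, whose blocks are numbered $0,\ldots,N$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2=x^TAx$, and $\preceq$ for the semidefinite order. The matrix $\Sigma$ of order $N+1$ has ones on its first subdiagonal and zeros elsewhere. For SPD matrices $P$ and $S$, $\kappa(P^{-1}S)$ is the ratio of the extreme eigenvalues of $P^{-1}S$. All statements refer to exact arithmetic.

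\section{Linear systems and Stein-based preconditioners}\label{sec:form}
Let $B$, $Q$ and $R_i$ be the SPD covariances of the background, model and observation errors, and let $H_i\in\mathbb{R}^{p\times s}$ be the linearised observation operators. Set $\bD=\diag(B,Q,\ldots,Q)$, $\bR=\diag(R_0,\ldots,R_N)$ and $\bH=\diag(H_0,\ldots,H_N)$. Define $\bL$ by $(\bL x)_0=x_0$ and $(\bL x)_i=x_i-M_ix_{i-1}$. The Gauss--Newton increment $x_*$ solves
\begin{equation}\label{eq:spd}
\bS x_*=\bL^T\bD^{-1}b+\bH^T\bR^{-1}d,\qquad \bS=\bL^T\bD^{-1}\bL+\bH^T\bR^{-1}\bH,
\end{equation}
where $b$ and $d$ contain the current misfits. It is also the last block of the solution of
\begin{equation}\label{eq:saddle}
\mathcal{A}y=\begin{pmatrix}b\\d\\0\end{pmatrix},\qquad
\mathcal{A}=\begin{pmatrix}\bD&0&\bL\\0&\bR&\bH\\\bL^T&\bH^T&0\end{pmatrix}.
\end{equation}

Write $C_i=R_i^{-1/2}H_i$. Given $\hM\in\mathbb{R}^{s\times s}$ and $\hC\in\mathbb{R}^{p\times s}$, put
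\[
\hL=I-\Sigma\otimes\hM,\qquad \hS_0=\hL^T\bD^{-1}\hL+I_{N+1}\otimes\hC^T\hC,\qquad D_i=\hM-M_i.
\]
The preconditioners for \eqref{eq:spd} in \cite{PT} have the form $\hS_0$, with $\hC^T\hC$ a full, truncated or omitted observation term. A system with $\hL$ is equivalent to a Stein equation $Y-\hM Y\Sigma^T=F$. For $\mu=\|\hM\|$ and $\delta=\max_i\|D_i\|$, \cite[Proposition~2]{PT} states that
\begin{equation}\label{eq:old}
\lambda_{\max}(\hL^{-T}\bL^T\bL\hL^{-1})\le\beta_N:=1+\frac N2\Bigl(\rho_N+\sqrt{\rho_N^2+4\rho_N}\Bigr),\qquad \rho_N=\delta^2\sum_{l=0}^{N-1}\mu^{2l}.
\end{equation}

\section{The exact spectral range of the model term}\label{sec:range}
The worst case is governed by one scalar Toeplitz matrix of order $N+1$. Define
\[
T(\mu,\delta)=I+\delta\Sigma(I-\mu\Sigma)^{-1},\qquad \Phi_N(\mu,\delta)=\|T(\mu,\delta)\|.
\]
This matrix has unit diagonal and entries $\delta\mu^{i-j-1}$ for $i>j$.

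\begin{theorem}\label{th:range}
Let $\|\hM\|\le\mu$, $\|M_i\|\le\nu$ and $\|D_i\|\le\delta$ for all $i$. Then all eigenvalues of $\hL^{-T}\bL^T\bL\hL^{-1}$ belong to
\begin{equation}\label{eq:range}
\bigl[\Phi_N(\nu,\delta)^{-2},\ \Phi_N(\mu,\delta)^2\bigr].
\end{equation}
Conversely, let $|\mu-\nu|\le\delta\le\mu+\nu$. Then any $s$ points of \eqref{eq:range} are simultaneously eigenvalues for some $\hM,M_1,\ldots,M_N\in\mathbb{R}^{s\times s}$ that satisfy the three norm bounds.
\end{theorem}

The condition in the converse is the triangle inequality, so it holds whenever $\mu$, $\nu$, $\delta$ are the actual maximal norms. It also holds for $\nu=\mu+\delta$, a choice that needs only the data of \eqref{eq:old}. Hence $\Phi_N(\mu,\delta)^2$ is the smallest valid replacement for $\beta_N$.

Summing over the subdiagonals of $T$, looking at its corner entry, and applying it to the vector of ones gives
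\begin{equation}\label{eq:Phi}
\delta\mu^{N-1}\le\Phi_N(\mu,\delta)\le1+\delta\sum_{l=0}^{N-1}\mu^l,\qquad \Phi_N(1,\delta)\ge1+\frac{N\delta}2.
\end{equation}
Since $\beta_N\ge1+N\max\{\rho_N,\sqrt{\rho_N}\}$, the gain over \eqref{eq:old} is unbounded as $N\to\infty$ in each of the following regimes.
\begin{center}
\begin{tabular}{l|l|l}
Regime & $\beta_N$ & $\Phi_N(\mu,\delta)^2$\\\hline
$\mu<1$ and $\delta>0$ fixed & $\ge1+N\delta$ & $\le(1+\delta/(1-\mu))^2$\\
$\mu=1$ and $N\delta=\tau>0$ fixed & $\ge1+\tau\sqrt N$ & $\le(1+\tau)^2$\\
$\mu>1$ and $\delta>0$ fixed & $\ge N\delta^2\mu^{2N-2}$ & $\mathcal{O}(\mu^{2N})$
\end{tabular}
\end{center}
On the other hand, \eqref{eq:Phi} shows that exponential growth for $\mu>1$ really occurs. We remove it in the next section.

\section{A shifted preconditioning operator}\label{sec:new}
Let $V$ be any SPD matrix of order $s$ such that, with $D_{N+1}=0$,
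\begin{equation}\label{eq:V}
D_{i+1}^TQ^{-1}D_{i+1}+(C_i-\hC)^T(C_i-\hC)\preceq V,\qquad i=0,\ldots,N.
\end{equation}
For example, if $C_i\equiv\hC$, one can take $V=\delta^2\|Q^{-1}\|I$ with $\delta>0$ as in Theorem~\ref{th:range}. For $c>0$ we define
\begin{equation}\label{eq:Sc}
\hS_c=\hS_0+c\bV,\qquad \bV=I_{N+1}\otimes V.
\end{equation}
The shift acts like an artificial observation of the state at every time, and it enters the preconditioner only. The relevant measure of mismatch is given by
\begin{equation}\label{eq:gamma}
\gamma_1^2\ge\gamma_2^2\ge\cdots>0,\quad\text{the eigenvalues of }\bS^{-1}\bV.
\end{equation}
Recall that $\bS^{-1}$ is the analysis error covariance of the linearised problem. In what follows $\gamma$ denotes any upper bound on $\gamma_1$.

\begin{theorem}\label{th:main}
Let $\hM$ and $\hC$ be arbitrary, let $V$ satisfy \eqref{eq:V}, and let $c>0$. The eigenvalues $\theta_1\le\theta_2\le\cdots$ of $\hS_c^{-1}\bS$ satisfy
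\begin{equation}\label{eq:main}
\frac1{(1+\gamma_j)^2+c\gamma_j^2}\le\theta_j\le\min\Bigl\{1+\frac1c,\ \frac1{c\gamma_j^2}\Bigr\}.
\end{equation}
In particular, for every $\gamma\ge\gamma_1$,
\[
\kappa(\hS_c^{-1}\bS)\le(1+2\gamma)^2\quad\text{if }c=1+1/\gamma,\qquad
\kappa(\hS_1^{-1}\bS)\le(1+2\gamma)^2+1.
\]
\end{theorem}

For $c\ge1$ no eigenvalue exceeds $2$, whatever $N$, $\hM$ and the covariances are. For $c=1$, \eqref{eq:main} determines every $\theta_j$ with $\gamma_j\ge1$ within a factor of five. The choice $c=1$ also needs no knowledge of $\gamma$, and it increases the bound only by one. Unlike \eqref{eq:old}, the theorem gives no reason to prefer an $\hM$ of small norm, since $\hM$ enters only through \eqref{eq:V}.

Time-dependent model error covariances cost one further factor. Suppose $Q\preceq Q_i\preceq\omega Q$, and let $\bS'$ be the Hessian built from the $Q_i$'s. Then $\omega^{-1}\bS\preceq\bS'\preceq\bS$, so $\kappa(\hS_c^{-1}\bS')\le\omega\,\kappa(\hS_c^{-1}\bS)$.

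\subsection{On the inversion of $\hS_c$}
In \cite{PT}, the observation term of $\hS_0$ is handled by an inner conjugate gradient (CG) iteration, for which no effective preconditioner was found. The operator $\hS_c$ can be inverted directly. We use the classical completion of squares from steady-state control and filtering \cite{LR}; see also \cite{ABBP} for its relation to block tridiagonal systems.

Put $W=\hC^T\hC+cV$ and consider the algebraic Riccati equation of order $s$
\begin{equation}\label{eq:ric}
X=W+\hM^T(Q+X^{-1})^{-1}\hM.
\end{equation}

\begin{proposition}\label{prop:inv}
Equation \eqref{eq:ric} has an SPD solution $X$. Let
\[
M_\star=(I+QX)^{-1}\hM,\quad B_\star=(B^{-1}+X)^{-1},\quad Q_\star=(Q^{-1}+X)^{-1},\quad K=X-W,
\]
and let $\bL_\star=I-\Sigma\otimes M_\star$, $\bD_\star=\diag(B_\star,Q_\star,\ldots,Q_\star)$ and $\bS_\star=\bL_\star^T\bD_\star^{-1}\bL_\star$. Then $M_\star$ has spectral radius less than one, and
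\begin{equation}\label{eq:inv}
\hS_c^{-1}=\bS_\star^{-1}+\bS_\star^{-1}\bE(I-KZ)^{-1}K\bE^T\bS_\star^{-1},
\end{equation}
where $\bE^Tx=x_N$ and $Z=M_\star^NB_\star(M_\star^N)^T+\sum_{l=0}^{N-1}M_\star^lQ_\star(M_\star^l)^T$.
\end{proposition}

Given $V$, the setup consists of solving \eqref{eq:ric} and forming $Z$, which takes $\mathcal{O}(s^3\log N)$ operations by doubling. As in \cite{PT}, this requires a moderate $s$. Since $\bS_\star^{-1}=\bL_\star^{-1}\bD_\star\bL_\star^{-T}$, each application of \eqref{eq:inv} takes four Stein solves and a correction of order $s$. The Stein solves can use
\[
\bL_\star^{-1}=\prod_{0\le j\le\log_2N}\bigl(I+\Sigma^{2^j}\otimes M_\star^{2^j}\bigr).
\]
This costs $\mathcal{O}(s^2N\log N)$ operations, arranged in $\mathcal{O}(\log N)$ matrix-matrix products, and does not require $M_\star$ to be diagonalizable.

\subsection{Convergence results}
Theorem~\ref{th:main} yields convergence rates for both formulations. We use zero initial guesses.

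\begin{corollary}\label{cor:conv}
Let $\gamma\ge\gamma_1$, $c=1+1/\gamma$ and $q=\gamma/(1+\gamma)$. After $k$ steps of CG or of the Chebyshev iteration for \eqref{eq:spd}, preconditioned by $\hS_c$, the relative error in the $\bS$-norm is at most $2q^k$. After $2k+1$ steps of MINRES for \eqref{eq:saddle}, preconditioned by $\mathcal{P}=\diag(\bD,\bR,\hS_c)$, the relative residual in the $\mathcal{P}^{-1}$-norm is at most $4q^k$.
\end{corollary}
\begin{proof}
By \eqref{eq:main}, the $\theta_j$'s lie in the interval from $1/((1+\gamma)(1+2\gamma))$ to $(1+2\gamma)/(1+\gamma)<2$. The scaled Chebyshev polynomial $p_k$ of this interval satisfies $p_k(0)=1$ and $|p_k|\le2q^k$ on it \cite{Saad}. This gives the first claim.

Eliminating the first two blocks of an eigenvector, as in \cite{MGW}, shows that an eigenvalue $t\ne1$ of $\mathcal{P}^{-1}\mathcal{A}$ satisfies $t^2-t=\theta_j$ for some $j$. Hence $t\in[-1,2]$, and the residual polynomial $(1-t)p_k(t^2-t)$ gives the second claim.
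\end{proof}

It remains to estimate $\gamma_1$. The next result needs stability only of the true model corrected by its observations. The output-injection argument is standard in control theory \cite{AM,GSS}.

\begin{proposition}\label{prop:gamma}
Let $G_i\in\mathbb{R}^{s\times p}$ satisfy $\|G_i\|\le g$, and set $F_i=M_i-G_iC_{i-1}$. Suppose $\|F_{i+l}\cdots F_{i+1}\|\le\pi_l$ whenever $0\le i<i+l\le N$, and put $\pi_0=1$. Then
\[
\gamma_1\le\|V\|^{1/2}\bigl(\|\bD\|+g^2\bigr)^{1/2}\sum_{l=0}^N\pi_l.
\]
\end{proposition}
\begin{proof}
Let $\bL_F$ be $\bL$ with the $F_i$'s in place of the $M_i$'s. Then $(\bL_Fx)_0=(\bL x)_0$ and $(\bL_Fx)_i=(\bL x)_i+G_iC_{i-1}x_{i-1}$. By the Cauchy--Schwarz inequality,
\[
\|\bL_Fx\|\le\|\bD\|^{1/2}\|\bL x\|_{\bD^{-1}}+g\|\bH x\|_{\bR^{-1}}\le(\|\bD\|+g^2)^{1/2}\|x\|_{\bS}.
\]
The $l$th block subdiagonal of $\bL_F^{-1}$ has norm at most $\pi_l$, so $\|\bL_F^{-1}\|\le\sum_l\pi_l$. The result follows from $\|x\|_{\bV}\le\|V\|^{1/2}\|x\|$.
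\end{proof}

We call a family of problems uniformly detectable if $g$ and a geometrically decaying sequence $\pi_l$ can be chosen independently of $N$. If $\|V\|$ and $\|\bD\|$ are also bounded, the iteration counts of Corollary~\ref{cor:conv} are bounded independently of $N$. Neither the $M_i$'s nor $\hM$ have to be stable, and the gains $G_i$ are never computed.

\section{Worst-case optimality}\label{sec:lower}
We now ask whether a different preconditioner, or a different algorithm altogether, can have a better guarantee in terms of $\gamma$.

A \emph{tangent linear sweep} is a batch of products with the $M_i$'s whose input vectors are all chosen before any result of the batch is seen. It may contain many vectors for each $i$. An \emph{adjoint sweep} is the same for the $M_i^T$'s. A \emph{$(k,n)$-algorithm} is given all data except the $M_i$'s, including $\hM$, $V$ and $\gamma$. It performs at most $k$ tangent linear sweeps and any number of adjoint sweeps, in any order, with at most $n$ matrix-vector products in total. It then returns an approximation $\widetilde x$. It may be randomized, and all other computation is free. In particular, it may spend sweeps on building a preconditioner.

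Fix $\gamma>0$, let $q=\gamma/(1+\gamma)$, choose any $\delta\in(0,q]$, and set $\mu=1-\delta/q$. Consider the problems with
\begin{equation}\label{eq:class}
B=Q=I,\quad \bH=0,\quad \hC=0,\quad \hM=\mu I,\quad V=\delta^2I,\quad \|M_i-\hM\|\le\delta.
\end{equation}
Since $1-\mu-\delta=\delta/\gamma$, they all satisfy $\|M_i\|<1$, $\|\bL^{-1}\|\le\gamma/\delta$ and $\gamma_1\le\gamma$.

\begin{theorem}\label{th:lower}
(a) Let $s=1$ and $N=2m+1$ with $m\ge2$. There is a problem \eqref{eq:class} such that every SPD matrix $\mathbf{P}$ that is Toeplitz outside its first and last rows and columns satisfies
\[
\kappa(\mathbf{P}^{-1}\bS)\ge\frac{(1+2\gamma)^2}{1+2\gamma^2/((m-1)\delta^2)}.
\]
(b) Fix $N\ge1$, $k\ge0$ and $n$. For every $s$ there is a random problem \eqref{eq:class}, with a random right-hand side, such that the output of any $(k,n)$-algorithm satisfies
\[
\|\widetilde x-x_*\|_{\bS}\ge q^{k+1}\Bigl(1-\frac{k+1+\gamma}{(N+1)\delta}\Bigr)\|x_*\|_{\bS}
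\]
with probability tending to one as $s\to\infty$, uniformly over the algorithms.
\end{theorem}

In part (a), $\mathbf{P}$ may be dense and may depend on all the $M_i$'s. As $N\to\infty$, the bound tends to $(1+2\gamma)^2$, so Theorem~\ref{th:main} cannot be improved within this class of preconditioners.

For part (b), note that the Chebyshev iterate of index $k+1$ needs only $k$ products with $\bS$. It is therefore computed by a $(k,(2k+1)N)$-algorithm, and its relative error is at most $2q^{k+1}$ by Corollary~\ref{cor:conv}. For long windows and large $s$, no algorithm with $k$ tangent linear sweeps can thus improve this guarantee by more than a factor of two. The restriction to large $s$ is essential, since $Ns$ products suffice to form all the $M_i$'s and solve \eqref{eq:spd} directly.

\section{Two analytical examples}\label{sec:ex}
In both examples $B=Q=I$, $\bH=0$ and $\hC=0$, so that $\bS=\bL^T\bL$ and $\hS_0=\hL^T\hL$.

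\subsection{Contractive models}
Assume $\|\hM\|\le1$, $\|M_i\|\le1$ and $\|D_i\|\le\delta\le1/2$, and let $\tau=(N+1)\delta\ge4$. We count the steps needed to reduce the relative error in the $\bS$-norm to $1/6$, in the worst case over all such problems and all $s$.

For $\hS_0$, Theorem~\ref{th:range} gives the worst-case condition number $\kappa=\Phi_N(1,\delta)^4$, which is $\Theta(\tau^4)$ by \eqref{eq:Phi}. The same theorem lets us place the $k+1$ extremal points of the Chebyshev polynomial of the interval \eqref{eq:range} in the spectrum. The largest CG error at step $k$ over all right-hand sides equals the value of the minimax polynomial problem on the spectrum \cite{Gre}. Here this value is at least $((\sqrt\kappa-1)/(\sqrt\kappa+1))^k$. Hence CG with $\hS_0$ needs $\Theta(\tau^2)$ steps in the worst case.

For $\hS_c$ with $V=\delta^2I$, Proposition~\ref{prop:gamma} with $g=0$ and $\pi_l=1$ gives $\gamma_1\le\tau$. By Corollary~\ref{cor:conv}, $\mathcal{O}(\tau)$ steps suffice.

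Finally, apply Theorem~\ref{th:lower}(b) with $\gamma=\tau/4$, for which $q\ge1/2\ge\delta$. If $k+1\le\gamma$, its bound is at least $q^\gamma/2>1/(2\mathrm{e})>1/6$. Every $(k,n)$-algorithm with $n$ independent of $s$ therefore needs $k>\tau/4-1$. The shift thus reduces the worst-case count from order $\tau^2$ to the optimal order $\tau$.

\subsection{Alternating unstable models}
Let $N\ge2$, with $M_i=\diag(2,1/4)$ for odd $i$ and $M_i=\diag(1/4,2)$ for even $i$. Let $\hM$ be $M_1$, $M_2$ or $(M_1+M_2)/2$. Then $\hM$ has an eigenvalue $\lambda\ge9/8$ whose eigenvector $v$ is a coordinate vector. For $x_i=\lambda^iv$ we have $\|\hL x\|=1$, whereas one of the last two blocks of $\bL x$ has norm at least $\frac78\lambda^{N-2}$. Since $\det(\hS_0^{-1}\bS)=1$, the smallest eigenvalue is at most one, and
\[
\kappa(\hS_0^{-1}\bS)\ge(7/8)^2(9/8)^{2N-4}.
\]
On the other hand, $M_{i+1}M_i=I/2$, so Proposition~\ref{prop:gamma} applies with $g=0$ and $\sum_l\pi_l\le6$. Taking $V=(7/4)^2I$ and $\gamma=21/2$, we obtain $\kappa(\hS_c^{-1}\bS)\le484$ for every $N$, with $c=1+1/\gamma$.

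\section{Conclusions and outlook}\label{sec:concl}
We have replaced the eigenvalue bound of \cite{PT} by the exact spectral range of the Stein-preconditioned model term. For a constant model error covariance, a shift by the squared mismatch gives the bound $(1+2\gamma)^2$ for the complete Hessian, with any $\hM$ and without an inner iteration. This bound and the associated convergence factor are optimal in the two worst-case senses of Theorem~\ref{th:lower}.

Our results are theoretical, and we have not tested the preconditioner numerically. Its behaviour in finite precision, inexpensive ways of finding a tight $V$, and approximate Riccati solves for large $s$ remain to be studied.

\section*{Appendix A}
\begin{proof}[Proof of Theorem~\ref{th:range}]
The eigenvalues in question are the squared singular values of $\bL\hL^{-1}$. As in \cite[Lemma~4.1]{GGST}, we compute the blocks of
\[
\bL\hL^{-1}=I+(\bL-\hL)\hL^{-1},\qquad \hL\bL^{-1}=I-(\bL-\hL)\bL^{-1}.
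\]
Both matrices are block lower triangular with identity diagonal blocks. For $i>j$, their $(i,j)$ blocks are $D_i\hM^{i-j-1}$ and $-D_iM_{i-1}\cdots M_{j+1}$, respectively. The block norms are therefore bounded by the corresponding entries of $T(\mu,\delta)$ and $T(\nu,\delta)$.

If a block matrix $A$ satisfies $\|A_{ij}\|\le T_{ij}$, then $\|(Ax)_i\|\le\sum_jT_{ij}\|x_j\|$, and so $\|A\|\le\|T\|$. Thus $\|\bL\hL^{-1}\|\le\Phi_N(\mu,\delta)$ and $\|\hL\bL^{-1}\|\le\Phi_N(\nu,\delta)$, which proves \eqref{eq:range}.

For the converse, first let $s=1$ and $t\in[0,1]$. The hypothesis gives $|\mu-\delta|\le\nu$ and $|\nu-\delta|\le\mu$, so both of the following choices satisfy the norm bounds.
\begin{itemize}
\item If $\hM=t\mu$ and $M_i=t(\mu-\delta)$, then $\bL\hL^{-1}=T(t\mu,t\delta)$. The largest eigenvalue moves continuously from $1$ to $\Phi_N(\mu,\delta)^2$ as $t$ goes from $0$ to $1$.
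\item If $\hM=t(\nu-\delta)$ and $M_i=t\nu$, then $\hL\bL^{-1}=T(t\nu,t\delta)$. The smallest eigenvalue moves continuously from $1$ to $\Phi_N(\nu,\delta)^{-2}$.
\end{itemize}
Every point of \eqref{eq:range} is thus attained by a scalar problem. Placing $s$ such problems on the diagonal completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $\bS=\mathbf{A}^T\mathbf{A}$ and $\hS_0=\widehat{\mathbf{A}}^T\widehat{\mathbf{A}}$, where
\[
\mathbf{A}=\begin{pmatrix}\bD^{-1/2}\bL\\\bR^{-1/2}\bH\end{pmatrix},\qquad
\widehat{\mathbf{A}}=\begin{pmatrix}\bD^{-1/2}\hL\\I_{N+1}\otimes\hC\end{pmatrix}.
\]
Block $0$ of $(\bL-\hL)x$ vanishes, and block $i\ge1$ equals $D_ix_{i-1}$. By \eqref{eq:V},
\[
\|(\mathbf{A}-\widehat{\mathbf{A}})x\|^2=\sum_{i=0}^N\bigl(\|D_{i+1}x_i\|_{Q^{-1}}^2+\|(C_i-\hC)x_i\|^2\bigr)\le\|x\|_{\bV}^2.
\]
Set $a=\|x\|_{\bS}$, $\widehat a=\|x\|_{\hS_0}$ and $v=\|x\|_{\bV}$. Then $|a-\widehat a|\le v$, and the Rayleigh quotient of the pair $(\bS,\hS_c)$ is $a^2/(\widehat a^2+cv^2)$. The Cauchy--Schwarz inequality gives
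\[
a^2\le(\widehat a+v)^2\le(1+1/c)(\widehat a^2+cv^2),
\]
so $\theta_j\le1+1/c$ for all $j$.

Choose $\bS$-orthogonal eigenvectors of $\bS^{-1}\bV$, ordered as in \eqref{eq:gamma}. Those of index at least $j$ span a subspace of codimension $j-1$ on which $v\le\gamma_ja$. On this subspace,
\[
\widehat a^2+cv^2\le(a+v)^2+cv^2\le\bigl((1+\gamma_j)^2+c\gamma_j^2\bigr)a^2.
\]
Those of index at most $j$ span a subspace of dimension $j$ on which $\widehat a^2+cv^2\ge c\gamma_j^2a^2$. The Courant--Fischer theorem now yields the other two bounds in \eqref{eq:main}. Consequently,
\[
\kappa(\hS_c^{-1}\bS)\le\Bigl(1+\frac1c\Bigr)\bigl((1+\gamma)^2+c\gamma^2\bigr)=(1+2\gamma)^2+\frac{(c\gamma-1-\gamma)^2}{c},
\]
and both estimates of the condition number follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
The right-hand side of \eqref{eq:ric} is monotone in $X$ and lies between $W$ and $W+\hM^TQ^{-1}\hM$. The fixed-point iteration started at $W$ is therefore increasing and converges to an SPD solution.

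We have $M_\star=Q_\star Q^{-1}\hM$ and $Q^{-1}-Q^{-1}Q_\star Q^{-1}=(Q+X^{-1})^{-1}$. Completing the square in $z$ gives, for all $u,z\in\mathbb{R}^s$,
\begin{equation}\label{eq:square}
\|z-\hM u\|_{Q^{-1}}^2+\|z\|_X^2=\|z-M_\star u\|_{Q_\star^{-1}}^2+u^TKu.
\end{equation}
With $z=M_\star u$ and $u\ne0$, this implies $\|M_\star u\|_X^2\le u^TKu<\|u\|_X^2$. Hence $M_\star$ has spectral radius less than one.

Now take $(u,z)=(x_{i-1},x_i)$ in \eqref{eq:square}, sum over $i=1,\ldots,N$, and add $x_0^T(B^{-1}+W)x_0$ to both sides. Since $X=W+K$, the terms in $K$ telescope, and we obtain
\[
x^T\hS_cx=\|x_0\|_{B_\star^{-1}}^2+\sum_{i=1}^N\|x_i-M_\star x_{i-1}\|_{Q_\star^{-1}}^2-x_N^TKx_N.
\]
That is, $\hS_c=\bS_\star-\bE K\bE^T$. The last block row of $\bL_\star^{-1}$ is $(M_\star^N,\ldots,M_\star,I)$, so $\bE^T\bS_\star^{-1}\bE=Z$. Moreover, $\det(I-KZ)=\det\hS_c/\det\bS_\star>0$. The Sherman--Morrison--Woodbury formula gives \eqref{eq:inv}.
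\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Let $M_i=\mu+\delta$ for $i\le m+1$ and $M_i=\mu-\delta$ otherwise. Let $u$ and $w$ be the indicator vectors of $\{1,\ldots,m\}$ and $\{m+1,\ldots,2m\}$. The Toeplitz assumption gives $u^T\mathbf{P}u=w^T\mathbf{P}w$, so $\kappa(\mathbf{P}^{-1}\bS)\ge\|\bL w\|^2/\|\bL u\|^2$. Using $1-\mu-\delta=\delta/\gamma$ and $1-\mu+\delta=(1+2\gamma)\delta/\gamma$, we find
\[
\|\bL u\|^2\le2+(m-1)\delta^2/\gamma^2,\qquad \|\bL w\|^2\ge(m-1)(1+2\gamma)^2\delta^2/\gamma^2.\qedhere
\]
\end{proof}

Part (b) rests on the fact that one sweep advances only one step along the orbit of a random orthogonal matrix. We denote by $\Pi_{\mathcal{X}}$ the orthogonal projector onto a subspace $\mathcal{X}$.

\begin{lemma}\label{lem:hide}
Let $U$ be a Haar-distributed orthogonal matrix of order $s$, and let $e$ be a fixed unit vector. Suppose an adaptive, possibly randomized procedure makes at most $n$ products with $U$ or $U^T$, the products with $U$ being grouped in at most $k$ batches. Suppose it returns a subspace $\mathcal{X}$ of dimension at most $n$. If $m=n+k<s$, then
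\[
\mathbb{E}\,\|\Pi_{\mathcal{X}}U^{k+1}e\|\le(m+1)\eta,\qquad \eta=\sqrt{m/(s-m)}.
\]
\end{lemma}
\begin{proof}
Condition on the internal randomness of the procedure. Add empty batches so that there are exactly $k$, and append $U^{t-1}e$ to batch number $t$. By induction, this vector is known when it is needed. At most $m$ products are now made.

At any stage, let $\mathcal{Y}$ be the span of all inputs to $U$ and all outputs of $U^T$ so far. The past determines $U$ on $\mathcal{Y}$. By the invariance of Haar measure and induction on the products, the restriction of $U$ to $\mathcal{Y}^\perp$ is, given the past, a uniformly distributed isometry onto $(U\mathcal{Y})^\perp$.

After $t$ batches, put $f=U^te$ and $\epsilon=\|\Pi_{\mathcal{Y}}f\|$. Both are determined by the past, and initially $\epsilon=0$. We claim that each operation increases $\epsilon$ by at most $\eta$ in conditional expectation.

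A product with $U^T$ leaves $f$ unchanged. It either leaves $\mathcal{Y}$ unchanged too, or adds to it a unit vector $h$ that is uniform in $\mathcal{Y}^\perp$. In the second case, $\epsilon$ increases by at most $|h^Tf|$, whose expectation is at most $(s-m)^{-1/2}\le\eta$.

A batch replaces $f$ by $Uf$, and $\mathcal{Y}$ by a subspace $\mathcal{Y}'$ of dimension at most $m$ that is determined before the batch is answered. Write
\[
Uf=U\Pi_{\mathcal{Y}}f+U(f-\Pi_{\mathcal{Y}}f).
\]
The first term has norm $\epsilon$. The second has norm at most one and a uniform direction in a known subspace of dimension at least $s-m$. Its projection onto $\mathcal{Y}'$ therefore has mean square at most $m/(s-m)$. Hence $\mathbb{E}\|\Pi_{\mathcal{Y}'}Uf\|\le\epsilon+\eta$, given the past, and the claim follows.

At termination, $f=U^ke$ and $\mathbb{E}\,\epsilon\le m\eta$. Repeating the batch argument with $\mathcal{X}$ in place of $\mathcal{Y}'$ proves the lemma.
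\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
We may assume $k+1+\gamma<(N+1)\delta$, as otherwise there is nothing to prove. With $U$ and $e$ as in Lemma~\ref{lem:hide}, let $\mathbf{1}\in\mathbb{R}^{N+1}$ be the vector of ones and choose
\[
M_i\equiv M=\mu I+\delta U,\qquad b=\mathbf{1}\otimes u,\qquad u=\sum_{h=0}^Nq^hU^{-h}e,\qquad d=0.
\]
Then $x_*=\bL^{-1}b$, and the relative error in the $\bS$-norm is $\|r\|/\|b\|$, where $r=b-\bL\widetilde x$. All limits below are in probability as $s\to\infty$.

\emph{Step 1: a hidden direction.} The vector $u$ can be formed with $N$ products with $U^T$. Products with $M$ and $M^T$ are equivalent to products with $U$ and $U^T$. Thus Lemma~\ref{lem:hide}, with $n+N+1$ in place of $n$, applies to the span $\mathcal{X}$ of the blocks of $\widetilde x$. For $z=\mathbf{1}\otimes U^{k+1}e$ we obtain
\begin{equation}\label{eq:hidden}
|z^T\widetilde x|\le\sqrt{N+1}\,\|\Pi_{\mathcal{X}}U^{k+1}e\|\,\|\widetilde x\|=o(1)\|\widetilde x\|,
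\end{equation}
uniformly over the algorithms. Applied to the procedure that simply returns $\operatorname{span}\{e\}$, the lemma also gives $e^TU^je\to0$ for each $j\ge1$. Any fixed finite family of vectors $U^je$, $j\in\mathbb{Z}$, is therefore orthonormal in the limit.

\emph{Step 2: a dual vector.} Let $\xi=\bL^{-T}z$. Its blocks are
\[
\xi_i=\sum_{l=0}^{N-i}(M^T)^lU^{k+1}e=\sum_{j\ge0}a_{j,N-i}\,U^{k+1-j}e,\qquad
a_{j,t}=\sum_{l=j}^t\binom lj\mu^{l-j}\delta^j,
\]
where $a_{j,t}=0$ for $j>t$. Recall that $\delta=q(1-\mu)$. Evaluating
\[
\sum_{l\ge j}\binom lj\mu^{l-j}\delta^j\zeta^l=\frac{(\delta\zeta)^j}{(1-\mu\zeta)^{j+1}}
\]
and its derivative at $\zeta=1$ gives $0\le a_{j,t}\le q^j/(1-\mu)$ and
\begin{equation}\label{eq:asum}
\sum_{t=0}^Na_{j,t}\ge\sum_{l\ge j}(N+1-l)\binom lj\mu^{l-j}\delta^j=\frac{q^j}{1-\mu}\Bigl(N+1-\frac{j+\mu}{1-\mu}\Bigr).
\end{equation}
The inequality holds because the terms with $l\le N$ sum to the left-hand side, and the remaining terms are nonpositive.

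By the limiting orthonormality, $\|\xi\|$ and $\|b\|$ converge to positive constants, and
\[
\lim\|\xi\|\,\|b\|\le\frac{N+1}{(1-\mu)(1-q^2)}.
\]
Similarly, using \eqref{eq:asum},
\[
\lim\xi^Tb=\sum_{h\ge0}q^h\sum_{t=0}^Na_{k+1+h,t}\ge\frac{q^{k+1}}{(1-\mu)(1-q^2)}\Bigl(N+1-\frac{k+1+\mu+q^2/(1-q^2)}{1-\mu}\Bigr).
\]
The last fraction is at most $(q/\delta)\bigl(k+1+1/(1-q^2)\bigr)$. This is strictly less than $(k+1+\gamma)/\delta$, because $q<1$ and $q/(1-q^2)=\gamma/(1+q)$. Hence
\begin{equation}\label{eq:cos}
\lim\frac{\xi^Tb}{\|\xi\|\,\|b\|}>q^{k+1}\Bigl(1-\frac{k+1+\gamma}{(N+1)\delta}\Bigr).
\end{equation}

\emph{Step 3: conclusion.} If $\|r\|>\|b\|$, the claimed bound holds. Otherwise $\|\widetilde x\|=\|\bL^{-1}(b-r)\|\le2(\gamma/\delta)\|b\|$. Since $\xi^Tb=\xi^Tr+z^T\widetilde x$, \eqref{eq:hidden} then gives
\[
\frac{\|r\|}{\|b\|}\ge\frac{\xi^Tb}{\|\xi\|\,\|b\|}-o(1).
\]
The inequality in \eqref{eq:cos} is strict, so the claimed bound holds with probability tending to one.
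\end{proof}

\end{document}
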